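\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{STEP #1:}}

\begin{document}

\title{No-Gap Second Order Conditions for Continuous-Time Optimization Problems without the Full Rank Condition}
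\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize quadratic growth for continuous-time optimization problems with Volterra dynamics and mixed equality and inequality constraints. The usual full rank condition may fail, as it does when one bottleneck replaces another. The Hessian of the Lagrangian must then be supplemented by a switching term, which we compute when the rank drops to first order at finitely many instants. Examples show that a single such instant can invalidate the classical necessary condition and the classical sufficient condition.
\end{abstract}

\section{Introduction}

This paper deals with the continuous-time problem
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{minimize} & P(z)=\displaystyle\max_{0\le i\le r}P_i(z),\\[1mm]
\mbox{where} & P_i(z)=\displaystyle\int_0^T\phi_i(x(t),z(t),t)\,dt+\psi_i(x(T)),\\[2mm]
\mbox{subject to} & x(t)=x_0(t)+\displaystyle\int_0^tK(t,s)f(x(s),z(s),s)\,ds,\\[2mm]
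& h(x(t),z(t),t)=0,\quad g(x(t),z(t),t)\ge0\quad\mbox{a.e. }t\in[0,T],\\
& z\in L_\infty([0,T];\R^n).
\end{array}
\end{equation}
Here $x(t)\in\R^d$, the functions $x_0$ and $K$ are continuous, and $h,g$ are vector valued. A prime indicates transposition. The case $r=0$ is the usual problem with one objective. The maximum also accommodates finitely many endpoint or integral constraints $P_i\le0$, in which case $P$ plays the role of the violation function of \cite{MO}. Constant $x_0$ and $K$ give optimal control problems with mixed constraints.

Such problems go back to the bottleneck processes of Bellman \cite{Bellman}, in which current activity is limited by capacities built up earlier. Multiplier rules for nonlinear versions were given by Hanson and Mond \cite{HM} and Reiland \cite{Reiland}, among others. For problems without the variable $x$, Monte and de Oliveira \cite{MdO} proved first and second order necessary conditions under the full rank condition
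\begin{equation}\label{FR}
\det\{\Upsilon(t)\Upsilon'(t)\}\ge c>0,\qquad
\Upsilon(t)=\begin{bmatrix}\nabla_z\bar h(t)&0\\ \nabla_z\bar g(t)&\operatorname{diag}\{-2\sqrt{\bar g_j(t)}\}\end{bmatrix},
\end{equation}
where a bar means evaluation along the solution. For that class, necessary conditions under weaker qualifications followed in \cite{MdO2,MdO3,MMO}.

When the constraints involve $x$, condition (\ref{FR}) is the uniform linear independence of the nearly active gradients. It underlies the second order theory of Osmolovskii \cite{Os75,Os11,Os12} and Milyutin and Osmolovskii \cite{MO}, in which necessary and sufficient conditions have no gap between them. The no-gap results of Bonnans and Hermant \cite{BH} and Bonnans, Dupuis and Pfeiffer \cite{BDP1,BDP2} use it or closely related assumptions. Necessary conditions of the type developed by P\'ales and Zeidan \cite{PZ} need less, but they test only directions that are tangent in $L_\infty$.

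Condition (\ref{FR}) excludes a basic event in a bottleneck process. Suppose that a scalar activity is bounded by two capacities and follows the smaller one. When the capacities cross, the determinant vanishes and the multipliers jump, although the Mangasarian--Fromovitz condition still holds. To our knowledge, no existing characterization of quadratic growth covers this event.

We give such a characterization in Theorem \ref{main}. The data need only be measurable in $t$, the multipliers need not be unique, and neither strict complementarity nor a Legendre condition is assumed. The criterion contains a switching term. This term vanishes if $1/\det\{\Upsilon\Upsilon'\}$ is integrable. If one constraint replaces another transversally at time $\tau$, it equals
\[
\frac{\big([\mu]'\nabla_x\bar G(\tau)\,y(\tau)\big)^2}{2\kappa},\qquad
\kappa=-[\mu]'\big(\partial_t\bar G(\tau)+\nabla_x\bar G(\tau)\dot{\bar x}(\tau)\big)>0,
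\]
where $G=(h,g)$, $[\mu]$ is the jump of the multiplier and $y$ is the variation of $x$. In general it can also be negative. We do not treat arcs on which the active constraints combine into a pure state constraint, nor contacts so flat that hypothesis (H3) below fails.

Curvature terms not visible in the Hessian are known in other settings. They include Kawasaki's envelope effect \cite{Kawasaki}, the terms at control jumps in \cite{MO,Os11,Os12} and in Agrachev and Motta \cite{AM}, and the terms for bang-bang and nonsmooth elliptic problems in \cite{CW,CNR}. Hypothesis (H3) is analogous to the measure condition of \cite{CW}. Our term differs in arising from the rank drop of smooth constraints, even along a continuous control. The use of relaxation to select multipliers, as in \cite{BDP1}, is a standard idea.

Section 2 contains the hypotheses and the pointwise analysis. Section 3 proves the characterization for measurable data. Section 4 computes the switching term and gives the examples.

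\section{Preliminaries}

Fix a feasible $\bar z$ with state $\bar x$. After discarding the functionals that do not attain the maximum and subtracting a constant, we have $P_i(\bar z)=0$ for all $i$.

\begin{definition}
\emph{Quadratic growth} holds at $\bar z$ if there are $c,\epsilon>0$ such that $P(z)\ge c\|z-\bar z\|_2^2$ for all feasible $z$ with $\|z-\bar z\|_\infty\le\epsilon$. If this holds with $c=0$, then $\bar z$ is a \emph{local solution}.
\end{definition}

The equality and inequality components of $G=(h,g)$ are indexed by $I$ and $J$, and $I_a(t)=\{j\in J\mid\bar g_j(t)=0\}$. Increments of $(x,z)$ are written $e=(\xi,w)$. We put
\[
G(t,e)=G(\bar x(t)+\xi,\bar z(t)+w,t),\qquad \res(t,e)=|h(t,e)|+\sum_{j\in J}g_j(t,e)_-,
\]
where $s_\pm=\max\{\pm s,0\}$. The corresponding increment of $f$ is $\Delta f(t,e)$. For a matrix $B$ we write $B[e]^2=e'Be$. The operator $(\cK u)(t)=\int_0^tK(t,s)u(s)\,ds$ maps $L_1$ boundedly, and $L_2$ compactly, into the continuous functions.

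Pointwise statements are meant for a.e.\ $t$, and $C$ denotes constants independent of $t$. Nearest points, minimizers and other pointwise choices are taken measurable, by the selection theorems in \cite[Chapter 14]{RW}.

We assume the following.
\begin{itemize}
\item[(H1)] The $\psi_i$ are of class $C^2$. The functions $f,\phi_i,G$ are measurable in $t$ and of class $C^2$ in $(x,z)$ for $|e|\le\epsilon_0$. On this ball they are bounded together with their first two derivatives, and the second derivatives are uniformly continuous, all uniformly in $t$.
\end{itemize}
Let $S(t)=\{e\mid |e|\le\epsilon_0,\ \res(t,e)=0\}$ and $S(t,\xi)=\{w\mid(\xi,w)\in S(t)\}$.
\begin{itemize}
\item[(H2)] There is $\epsilon_1\in(0,\epsilon_0)$ such that $\dist(w,S(t,\xi))\le C\res(t,e)$ for $|e|\le\epsilon_1$.
\item[(H3)] There is $R\in L_2([0,T];\R^{n\times d})$ such that the vectors $b_j=\nabla_x\bar G_j+R'\nabla_z\bar G_j$ vanish for $j\in I$ and, as $\sigma\downarrow0$,
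\[
\int_0^T\beta(t,\sigma)\,dt=O(\sigma^2),\qquad\mbox{where}\quad\beta(t,\sigma)=\sum_{j\in J}\big(\sigma|b_j(t)|-\bar g_j(t)\big)_+.
\]
\end{itemize}

\begin{remark}\label{MF}
Hypothesis (H2) is Robinson's estimate \cite{Robinson}, uniform in $t$. It follows from the uniform Mangasarian--Fromovitz condition: for some $c>0$ and $\omega\in L_\infty$,
\[
\det\{\nabla_z\bar h\nabla_z\bar h'\}\ge c,\qquad\nabla_z\bar h\,\omega=0,\qquad\bar g_j+\nabla_z\bar g_j'\omega\ge c\quad(j\in J).
\]
Indeed, for a large fixed $N$ and small $e$, adding $N\res(t,e)\omega-\nabla_z\bar h'[\nabla_z\bar h\nabla_z\bar h']^{-1}h(t,e)$ to $w$ at least halves the residual, and one iterates. Condition (\ref{FR}) implies this condition. To see it, take for $\omega$ a small multiple of the first $n$ components of the least norm solution of $\Upsilon u=(0,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)'$.
\end{remark}

\begin{remark}
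Hypothesis (H3) says that the feedback $w=R\xi$ absorbs state perturbations of size $\sigma$ up to an integrated violation $O(\sigma^2)$. It holds with $R=0$ if $G$ does not depend on $x$. Section 4 verifies it in terms of $\Upsilon$. It forces $b_j(t)=0$ for $j\in I_a(t)$, so for fixed $t$ we have $\beta(t,\sigma)=0$ when $\sigma$ is small.
\end{remark}

Set
\[
\rho=1+|R|,\qquad a(t,\sigma)=\rho(t)^2\sigma^2+\beta(t,\sigma),\qquad E_\sigma=\{t\mid\beta(t,\sqrt\sigma)>0\}.
\]
Then $\int a(t,\sigma)\,dt=O(\sigma^2)$, and $E_\sigma$ decreases to a null set as $\sigma\downarrow0$.

For $\lambda\in\R^{r+1}$ put $\psi^\lambda=\sum\lambda_i\psi_i$ and $H^\lambda=\sum\lambda_i\phi_i+p^\lambda(t)'f$. Here $p^\lambda$ is the unique continuous solution of the linear Volterra equation
\[
p^\lambda(t)=K(T,t)'\nabla\psi^\lambda(\bar x(T))+\int_t^TK(s,t)'q^\lambda(s)\,ds,\qquad q^\lambda=\nabla_x\bar H^\lambda+R'\nabla_z\bar H^\lambda.
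\]
Define
\[
F^\lambda(t,\xi,w)=H^\lambda(\bar x(t)+\xi,\bar z(t)+w,t)-\bar H^\lambda(t)-q^\lambda(t)'\xi.
\]
These objects are linear in $\lambda$. Thus $F^\lambda=\lambda'F$ with $F=(F_0,\dots,F_r)$, and $\nabla_z\bar H^\lambda=A'\lambda$ for a bounded matrix function $A$. We have
\begin{equation}\label{Flin}
F(t,e)=A(t)(w-R(t)\xi)+O(|e|^2).
\end{equation}
If $z=\bar z+w$ has state $\bar x+\xi$, then $\xi=\cK\Delta f(\cdot,e)$, and Fubini's theorem gives
\begin{equation}\label{rep}
P_i(z)=\int_0^TF_i(t,\xi,w)\,dt+\tfrac12\nabla^2\psi_i(\bar x(T))[\xi(T)]^2+o(|\xi(T)|^2).
\end{equation}

Let
\[
Z(t)=\{\omega\in\R^n\mid\nabla_z\bar h(t)\omega=0,\ \nabla_z\bar g_j(t)'\omega\ge0,\ j\in I_a(t)\},
\]
and let $\cZ$ be the cone of its $L_2$ selections. Put $\cA\omega=\int_0^TA\omega\,dt$ and
\[
\cC=\cA\cZ+\R^{r+1}_+,\qquad
\Lambda=\Big\{\lambda\ge0\ \Big|\ \sum\lambda_i=1,\ \lambda'u\ge0\mbox{ for all }u\in\cC\Big\}.
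\]
A pair $(y,v)$ with $v\in L_2$ is a \emph{critical direction} if
\[
y=\cK(\nabla_x\bar f\,y+\nabla_z\bar f\,v),\qquad v-Ry\in\cZ,\qquad\cA(v-Ry)\le0.
\]
This is the usual critical cone, since $b_j=0$ for active constraints and $\cA(v-Ry)$ is the vector of derivatives of the $P_i$. The pointwise multipliers form the set
\[
M^\lambda(t)=\{\mu\mid\nabla_z\bar H^\lambda(t)=\nabla_z\bar G(t)'\mu,\ \ \mu_j\ge0,\ \mu_j\bar g_j(t)=0,\ j\in J\}.
\]

\begin{lemma}\label{mult}
Let $\lambda\in\Lambda$. Then $M^\lambda(t)$ has an element of norm at most $C$. For each $\mu\in M^\lambda(t)$, the function $F^\lambda(t,\cdot)-\mu'G(t,\cdot)$ and its gradient vanish at $0$. In particular, $F^\lambda(t,\cdot)$ is Lipschitz uniformly in $t$, and $F^\lambda(t,e)\ge-C|e|^2$ on $S(t)$.
\end{lemma}

\begin{proof}
Apply (H2) at $(0,\sigma\omega)$ and let $\sigma\downarrow0$. This gives $\dist(\omega,Z(t))\le Cm(\omega)$, where $m(\omega)=|\nabla_z\bar h\,\omega|+\sum_{j\in I_a(t)}(\nabla_z\bar g_j'\omega)_-$. Since $\lambda\in\Lambda$, we have $\lambda'A(t)\omega\ge0$ on $Z(t)$. Hence $0$ minimizes the convex function $\lambda'A(t)\omega+Cm(\omega)$, and its subdifferential at $0$ provides a bounded $\mu$.

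For any $\mu\in M^\lambda(t)$ we have $\sum\mu_jb_j=0$, so $\lambda'A(w-R\xi)=\mu'\nabla\bar G\,e$. The remaining claims follow from Taylor's formula, because $\mu'G\ge0$ on $S(t)$.
\end{proof}

For $\lambda\in\Lambda$ and $(y,v)\in\R^d\times\R^n$ define
\[
Q^\lambda(t,y,v)=\tfrac12\max_{\mu\in M^\lambda(t)}\Big(\nabla^2\bar H^\lambda(t)-\sum_j\mu_j\nabla^2\bar G_j(t)\Big)[(y,v)]^2
\]
if $v-R(t)y\in Z(t)$ and $\lambda'A(t)(v-R(t)y)=0$. Put $Q^\lambda=+\infty$ otherwise. The next lemma is the familiar computation of a second subderivative (compare \cite[Chapter 13]{RW}), with $y$ held fixed.

\begin{lemma}\label{point}
Let $\lambda\in\Lambda$.
\begin{itemize}
\item[(i)] If $\sigma_k\downarrow0$, $v_k\to v$ and $\sigma_k(y,v_k)\in S(t)$, then
\[
\liminf\sigma_k^{-2}F^\lambda(t,\sigma_ky,\sigma_kv_k)\ge Q^\lambda(t,y,v).
\]
\item[(ii)] If $v-Ry\in Z(t)$ and $\lambda'A(v-Ry)=0$, the maximum is attained and $|Q^\lambda|\le C|(y,v)|^2$. Moreover, there are $\zeta\in\R^n$ and $w_\sigma=\sigma v+\sigma^2\zeta+o(\sigma^2)$ in $S(t,\sigma y)$ with $\sigma^{-2}F^\lambda(t,\sigma y,w_\sigma)\to Q^\lambda(t,y,v)$.
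\end{itemize}
\end{lemma}

\begin{proof}
(i) Feasibility gives $v-Ry\in Z(t)$. If $\lambda'A(v-Ry)>0$, the quotient tends to $+\infty$. Otherwise expand the right side of $F^\lambda\ge F^\lambda-\mu'G$ for each $\mu\in M^\lambda(t)$.

(ii) Put $e=(y,v)$. Consider the linear program of minimizing $\lambda'A\zeta+\frac12\nabla^2\bar H^\lambda[e]^2$ subject to
\[
\nabla_z\bar G_j'\zeta+\tfrac12\nabla^2\bar G_j[e]^2\ \begin{cases}=0,&j\in I,\\ \ge0,&j\in I_a(t),\ \nabla\bar g_j'e=0.\end{cases}
\]
For small $\sigma$, (H2) gives $\sigma v+\sigma^2\zeta_\sigma\in S(t,\sigma y)$ with $|\zeta_\sigma|\le C|e|^2$. Any cluster point of $\zeta_\sigma$ is feasible for the program. Each $\mu\in M^\lambda(t)$ is supported on the indices displayed, since $\mu'\nabla\bar G\,e=0$. So the dual program is the maximization defining $Q^\lambda$. Linear duality and Lemma \ref{mult} give attainment and the bound. For an optimal $\zeta$, the residual at $(\sigma y,\sigma v+\sigma^2\zeta)$ is $o(\sigma^2)$, and (H2) gives $w_\sigma$.
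\end{proof}

We use Lyapunov's convexity theorem in the following form.

\begin{proposition}[{\cite[Chapter 16]{Cesari}}]\label{Lyap}
Let $\Phi_0,\dots,\Phi_m$ be integrable functions from a measurable set $B\subset[0,T]$ to $\R^N$. Let $\alpha_l\ge0$ be measurable with $\sum\alpha_l=1$. Then $B$ has a measurable partition $B^0,\dots,B^m$ such that $\sum_l\int_{B^l}\Phi_l\,dt=\sum_l\int_B\alpha_l\Phi_l\,dt$.
\end{proposition}

\section{No-gap conditions for problems with measurable data}

Hypotheses (H1)--(H3) are in force throughout this section. For necessity we also assume:
\begin{itemize}
\item[(H4)] Either the cone $\cC$ is closed, or $\int_0^T\beta(t,\sigma)\,dt=o(\sigma^2)$.
\end{itemize}

\begin{remark}
Hypothesis (H4) always holds for $r=0$, because $\cC$ is then $\R_+$ or $\R$.
\end{remark}

Let $\Lambda^+$ be the set of $\lambda\ge0$ with $\sum\lambda_i=1$ for which the Hamiltonian grows quadratically. This means that, for some $c,\epsilon>0$ and a.e.\ $t$,
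\begin{equation}\label{Hgrowth}
F^\lambda(t,0,w)\ge c|w|^2\quad\mbox{for all }w\in S(t,0),\ |w|\le\epsilon.
\end{equation}
By (H2), every element of $Z(t)$ is tangent to $S(t,0)$. Hence $\Lambda^+\subset\Lambda$.

Our substitute for the uniform implicit function theorem is an averaging lemma. It will allow us to move the state by $\delta\sigma$ at an integrated cost $O(\delta\sigma^2)$. Put
\[
D(t,e)=|e|^2+|\nabla\bar h(t)e|+\sum_{j\in J}\big(\bar g_j(t)+\nabla\bar g_j(t)'e\big)_-.
\]
This function is convex in $e$, and
\begin{equation}\label{Da}
D(t,(\xi,R(t)\xi))\le a(t,\sigma)\quad\mbox{for }|\xi|\le\sigma.
\end{equation}

\begin{lemma}\label{avg}
For each sufficiently small $\epsilon>0$ there is $C$ with the following property. Let $e=(\xi,w)\in S(t)$, $e^1=(\xi^1,w^1)\in\R^{d+n}$ and $0<\delta\le1$, with $|w|\le\epsilon$ and $|\xi|,|\xi^1|\le\epsilon^2$. Then there is $\tilde w$ such that $|\tilde w|\le2\epsilon$, the point $\tilde e=((1-\delta)\xi+\delta\xi^1,\tilde w)$ lies in $S(t)$, and
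\begin{equation}\label{avgest}
|\Phi(\tilde e)-(1-\delta)\Phi(e)-\delta\nabla\Phi(0)e^1|\le C\delta\big(|e|^2+D(t,e^1)\big)
\end{equation}
for each of the functions $\Phi(e)=w$, $|w|^2$, $F(t,e)$, $\Delta f(t,e)$.
\end{lemma}

\begin{proof}
Suppose first that $|w^1|\le\epsilon^2$. Any function with bounded second derivatives satisfies
\[
\Phi((1-\delta)e+\delta e^1)=(1-\delta)\Phi(e)+\delta\big(\Phi(0)+\nabla\Phi(0)e^1\big)+O\big(\delta(|e|^2+|e^1|^2)\big).
\]
For $\Phi=G$, this bounds the residual at $(1-\delta)e+\delta e^1$ by $C\delta(|e|^2+D(t,e^1))$. By (H2), a correction of the same order in the second component leads into $S(t)$. So far the constants do not depend on $\epsilon$, and the correction is $O(\epsilon^2)$. Hence $|\tilde w|\le2\epsilon$. The four listed functions vanish at $0$, have bounded second derivatives and are Lipschitz in $w$. This gives (\ref{avgest}).

If $|w^1|>\epsilon^2$, apply the first case to $(\xi^1,0)$. Both $D(t,(\xi^1,0))$ and $|\nabla_w\Phi(0)w^1|$ are at most $C|w^1|\le C\epsilon^{-2}D(t,e^1)$.
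\end{proof}

\begin{lemma}\label{bounds}
Let $\epsilon>0$ be sufficiently small, and let $|\xi|\le\sigma$ with $\sigma$ sufficiently small.
\begin{itemize}
\item[(i)] There is $w^\circ=w^\circ(t,\xi)\in S(t,\xi)$ with $|w^\circ|\le\epsilon$ and
\[
|w^\circ-R\xi|+|w^\circ|^2+|F(t,\xi,w^\circ)|\le Ca(t,\sigma).
\]
\item[(ii)] Let $\lambda\in\Lambda^+$, and allow all thresholds and constants to depend on $\lambda$. There are $c>0$ and $N\ge1$ such that, for $w\in S(t,\xi)$ with $|w|\le\epsilon$,
\[
F^\lambda(t,\xi,w)\ge c|w|^2-C\min\{\sigma,a(t,N\sigma)\}.
\]
\item[(iii)] For such $\lambda$, the value
\[
W^\lambda(t,\xi)=\min\{F^\lambda(t,\xi,w)\mid w\in S(t,\xi),\ |w|\le\epsilon\}
\]
and every minimizer $w$ satisfy $|W^\lambda(t,\xi)|+|w|^2\le C\min\{\sigma,a(t,N\sigma)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), use (\ref{Flin}), (\ref{Da}) and Lemma \ref{avg} with radius $\epsilon/2$, $e=0$, $\delta=1$ and $e^1=(\xi,R\xi)$.

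For (ii), let (\ref{Hgrowth}) hold with constant $2c$ and radius $2\epsilon$. Apply Lemma \ref{avg} with $\xi^1=-(1-\delta)\xi/\delta$ and $w^1=R\xi^1$. Then $\tilde e=(0,\tilde w)$, so $F^\lambda-2c|w|^2$ is nonnegative at $\tilde e$. Therefore
\[
(1-\delta)\big(F^\lambda(t,e)-2c|w|^2\big)\ge-C\delta\big(|e|^2+a(t,\sigma/\delta)\big).
\]
A small fixed $\delta$ gives the bound involving $a$, with $N=1/\delta$. The bound involving $\sigma$ holds because $F^\lambda$ is Lipschitz and, by (H2), $w$ is within $C\sigma$ of $S(t,0)$.

Finally, $W^\lambda\le Ca(t,\sigma)$ by (i), and $W^\lambda\le C\sigma$ because $\dist(0,S(t,\xi))\le C\sigma$. Together with (ii), this proves (iii).
\end{proof}

By (iii), $W^\lambda(t,\xi)$ does not depend on the choice of $\epsilon$ when $\xi$ is small. Lemmas \ref{point}(ii) and \ref{bounds}(ii) also give
\begin{equation}\label{Qcoer}
Q^\lambda(t,y,v)\ge c|v|^2-C\rho(t)^2|y|^2,\qquad\lambda\in\Lambda^+.
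\end{equation}

\begin{definition}
For $\lambda\in\Lambda^+$ let $\hat Q^\lambda(t,y,\cdot)$ be the closed convex envelope of $Q^\lambda(t,y,\cdot)$. For a critical direction $(y,v)$, the \emph{Hessian term} and the \emph{switching term} are
\begin{align*}
\cQ^\lambda(y,v)&=\int_0^T\hat Q^\lambda(t,y(t),v(t))\,dt+\tfrac12\nabla^2\psi^\lambda(\bar x(T))[y(T)]^2,\\
\Sigma^\lambda_\sigma(y)&=\frac1{\sigma^2}\int_{E_\sigma}W^\lambda(t,\sigma y(t))\,dt.
\end{align*}
\end{definition}

Along a critical direction, the nonnegative function $\lambda'A(v-Ry)$ has nonpositive integral, so it vanishes. Thus $\cQ^\lambda$ is finite, by Lemma \ref{point}(ii) and (\ref{Qcoer}).

\begin{remark}\label{zone}
By Lemma \ref{bounds}(iii), $|W^\lambda(t,\sigma y(t))|\le Ca(t,N\sigma)$ for some $N$ depending on $\lambda$ and $y$. Hence $\Sigma_\sigma^\lambda(y)$ stays bounded as $\sigma\downarrow0$, and it tends to $0$ if $\int\beta\,dt=o(\sigma^2)$. It changes only by $o(1)$ if the $E_\sigma$ are replaced by any sets of vanishing measure containing $\{t\mid\beta(t,N\sigma)>0\}$. In particular, $\Sigma^\lambda_\sigma(\theta y)=\theta^2\Sigma^\lambda_{\theta\sigma}(y)+o(1)$ for $\theta>0$.
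\end{remark}

Two more lemmas prepare the proof of necessity. Let $X=\cC\cap(-\cC)$, and let $\Pi$ be the orthogonal projection onto $X^\perp$. The first lemma is a variant of Dmitruk's density argument \cite{Dmitruk}.

\begin{lemma}\label{dense}
\begin{itemize}
\item[(i)] If $\omega\in\cZ$ and $\cA\omega\le0$, then $\cA(1_B\omega)\in X$ for every measurable set $B$.
\item[(ii)] There are $C,\sigma_0>0$ such that each $u\in X$ with $|u|\le1$ admits $\omega\in\cZ$ with $\cA\omega\le u$ and $D(t,(0,\sigma\omega(t)))\le C\sigma^2$ for $0<\sigma\le\sigma_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $-\cA(1_B\omega)=\cA(1_{B^c}\omega)-\cA\omega\in\cC$.

For (ii), take any $\omega\in\cZ$ and set
\[
B_N=\{t\mid|\omega(t)|\le N,\ \bar g_j(t)\notin(0,1/N)\mbox{ for all }j\in J\}.
\]
These sets increase to a set of full measure. The subspaces $\{\cA(\theta1_{B_N}\omega)\mid\theta\in L_\infty\}$ of $\R^{r+1}$ increase, so they are constant from some $N_0$ on. Being closed, the final one contains $\cA(\theta\omega)$ for every scalar $\theta\in L_\infty$. Since $\cA(1_{B_N^c}\omega)\to0$, we can write this vector as $\cA(\theta_N1_{B_{N_0}}\omega)$ with $\|\theta_N\|_\infty\to0$.

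For large $N$, the function $\tilde\omega=(1_{B_N}+\theta_N1_{B_{N_0}})\omega$ is bounded, lies in $\cZ$ and has $\cA\tilde\omega=\cA\omega$. It satisfies $D(t,(0,\sigma\tilde\omega))=\sigma^2|\tilde\omega|^2$ for small $\sigma$, uniformly in $t$. This proves the claim for each single $u\in X$. Apply it to the vertices of a polytope in $X$ containing the unit ball, and take convex combinations.
\end{proof}

Fix a critical direction $(y,v)$, a sequence $\sigma_k\downarrow0$, a small $\epsilon>0$ and $\delta\in(0,1/8]$. Call $(w_k)$ a \emph{trial sequence} if:
\begin{itemize}
\item $w_k(t)\in S(t,\sigma_ky(t))$ and $\|w_k\|_\infty\le\epsilon$ for large $k$;
\item $w_k/\sigma_k$ converges weakly in $L_2$ to a limit within distance $\delta$ of $v$;
\item the vectors $\pi_k=\sigma_k^{-2}\,\Pi\int_0^TF(t,\sigma_ky,w_k)\,dt$ are bounded.
\end{itemize}
Put $\nu_k=\sigma_k^{-2}\|w_k\|_2^2$ and $\Psi_i=\frac12\nabla^2\psi_i(\bar x(T))[y(T)]^2$. A trial sequence need not satisfy the state equation, but it can be corrected.

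\begin{lemma}\label{repair}
Let $(w_k)$ be a trial sequence and $u\in X$. For large $k$ there are feasible $z_k$ with $\|z_k-\bar z\|_\infty\le3\epsilon$ and
\begin{align*}
\sigma_k^{-2}P_i(z_k)&\le(1-\delta)(\pi_k+u+\Psi)_i+C\delta(1+\nu_k),\qquad0\le i\le r,\\
\sigma_k^{-2}\|z_k-\bar z\|_2^2&\ge\nu_k-C\delta(1+\nu_k).
\end{align*}
The constant $C$ does not depend on $\delta$, $u$ or the trial sequence.
\end{lemma}

\begin{proof}
Let $k$ be large, and write $\sigma=\sigma_k$, $e=(\sigma y,w_k)$ and $\eta=\delta\sigma^2(1+\nu_k)$. Consider the errors
\[
u_k=\int_0^TF(t,e)\,dt-\sigma\cA(v-Ry)-\sigma^2(\pi_k+u),\qquad \chi_k=\cK\Delta f(\cdot,e)-\sigma y.
\]
By Lemma \ref{dense}(i), $u_k\in X$. Weak convergence, (\ref{Flin}) and the compactness of $\cK$ give $|u_k|+\|\chi_k\|_\infty\le C\delta\sigma$. By Lemma \ref{dense}(ii), there is $\omega\in\cZ$ with
\[
\delta\sigma\cA\omega\le-(1-\delta)u_k,\qquad D(t,(0,2\sigma\omega))\le C\sigma^2.
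\]
Let $e^1=(\xi^1,w^1)$ solve the linear system
\[
\xi^1=\cK(\nabla\bar f\,e^1)+\frac{1-\delta}{\delta}\chi_k,\qquad w^1=R\xi^1+\sigma\omega.
\]
Gronwall's inequality gives $\|\xi^1\|_\infty\le C\sigma$. By (\ref{Da}) and convexity, $\int D(t,e^1)\,dt\le C\sigma^2$. Lemma \ref{avg} now yields $\tilde e(t)=(\tilde\xi(t),\tilde w(t))\in S(t)$ such that
\[
\|\tilde\xi-\cK\Delta f(\cdot,\tilde e)\|_\infty\le C\eta,\qquad\|\tilde w\|_2^2\ge\sigma^2\nu_k-C\eta.
\]
Since $\cA(v-Ry)\le0$, it also yields
\begin{align*}
\int_0^TF(t,\tilde e)\,dt&\le(1-\delta)\int_0^TF(t,e)\,dt+\delta\sigma\cA\omega+C\eta\mathbf 1\\
&\le(1-\delta)\sigma^2(\pi_k+u)+C\eta\mathbf 1.
\end{align*}

We remove the remaining error by Filippov's iteration \cite{Filippov}. Start at $e^{(0)}=\tilde e$. Put $\xi^{(l+1)}=\cK\Delta f(\cdot,e^{(l)})$, and let $w^{(l+1)}(t)$ be a point of $S(t,\xi^{(l+1)}(t))$ nearest to $w^{(l)}(t)$. By (H2) and induction,
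\[
|e^{(l+1)}(t)-e^{(l)}(t)|\le C\eta\,(Ct)^l/l!.
\]
The limit $(\xi,w)$ is therefore the increment of a feasible pair, within uniform distance $C\eta$ of $\tilde e$. The integrals of $F$ and $|w|^2$ change by at most $C\eta$, and $|\xi(T)-\sigma y(T)|\le C\delta\sigma$. Formula (\ref{rep}) gives the result.
\end{proof}

The characterization can now be stated.

\begin{theorem}\label{main}
Under (H1)--(H4), the following are equivalent.
\begin{itemize}
\item[(a)] Quadratic growth holds at $\bar z$.
\item[(b)] The set $\Lambda^+$ is nonempty, and for every critical direction $(y,v)\ne0$ and every sequence $\sigma_k\downarrow0$ there is $\lambda\in\Lambda^+$ with
\begin{equation}\label{cond}
\cQ^\lambda(y,v)+\limsup_{k\to\infty}\Sigma^\lambda_{\sigma_k}(y)>0.
\end{equation}
\end{itemize}
The implication from (b) to (a) does not require (H4).
\end{theorem}

\begin{proof}
Steps 1 and 2 prove sufficiency, and Steps 3 to 6 prove necessity. We write $E_k=E_{\sigma_k}$.

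\step{1} Assume that (b) holds and (a) fails. There are feasible $z_k=\bar z+w_k$, with states $\bar x+\xi_k$, such that
\[
\|w_k\|_\infty\to0,\qquad\sigma_k:=\|w_k\|_2\downarrow0,\qquad P(z_k)\le o(\sigma_k^2).
\]
Along a subsequence, $w_k/\sigma_k\rightharpoonup v$. By Gronwall's inequality and compactness, $\xi_k/\sigma_k$ converges uniformly to the linearized state $y$ of $v$. Linearize the active constraints and the $P_i$. The remainders are $O(\sigma_k^2)$ in $L_1$, so $(y,v)$ is critical.

Suppose that $v=0$. Then $y=0$, and for any $\lambda\in\Lambda^+$ formula (\ref{rep}) and Lemma \ref{bounds}(ii) give
\[
P(z_k)\ge\sum\lambda_iP_i(z_k)\ge c\sigma_k^2-C\|\xi_k\|_\infty^2=(c-o(1))\sigma_k^2.
\]
This is impossible. Hence $v\neq0$, and we choose $\lambda$ as in (\ref{cond}).

Take positive $\delta_k\to0$ with $\|\xi_k-\sigma_ky\|_\infty\le\delta_k\sigma_k$. Apply Lemma \ref{avg} with a small radius, $e=(\xi_k,w_k)$, $\delta=\delta_k$ and
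\[
\xi^1=\frac{\sigma_ky-(1-\delta_k)\xi_k}{\delta_k}=O(\sigma_k),\qquad w^1=R\xi^1.
\]
The right side of (\ref{avgest}) has integral $o(\sigma_k^2)$. We obtain $\tilde w_k(t)\in S(t,\sigma_ky(t))$, within the radius of Lemma \ref{bounds}, such that $\tilde w_k/\sigma_k\rightharpoonup v$ and, by (\ref{rep}),
\begin{equation}\label{contra}
\limsup_k\sigma_k^{-2}\int_0^TF^\lambda(t,\sigma_ky,\tilde w_k)\,dt+\lambda'\Psi\le0.
\end{equation}

\step{2} The set $E_k$ contributes at least $\Sigma_{\sigma_k}^\lambda(y)$ to the quotient in (\ref{contra}). To treat its complement, let $Q^*(t,\cdot)$ be the convex conjugate of $Q^\lambda(t,y(t),\cdot)$. It is finite by (\ref{Qcoer}), hence continuous. For a bounded measurable $\zeta$, consider
\[
1_{E_k^c}\big(\sigma_k^{-2}F^\lambda(t,\sigma_ky,\tilde w_k)-\zeta'\tilde w_k/\sigma_k\big).
\]
For fixed $N$ and large $k$, we have $\beta(t,N\sigma_k)=0$ off $E_k$. By Lemma \ref{bounds}(ii), the expression in parentheses is then at least $\frac c2|\tilde w_k/\sigma_k|^2-C(\rho^2+|\zeta|^2)$ off $E_k$. This coercivity and Lemma \ref{point}(i) show that its pointwise lower limit is at least $-Q^*(t,\zeta(t))$. Fatou's lemma gives
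\[
\liminf_k\sigma_k^{-2}\int_{E_k^c}F^\lambda(t,\sigma_ky,\tilde w_k)\,dt\ge\int_0^T\big(\zeta'v-Q^*(t,\zeta)\big)\,dt.
\]
Let $\zeta(t)$ maximize the last integrand among the first $m$ points of a dense sequence in $\R^n$ that starts at $0$. By monotone convergence, the right side tends to $\int\hat Q^\lambda(t,y,v)\,dt$ as $m\to\infty$. So (\ref{contra}) contradicts (\ref{cond}), and (a) is proved.

\step{3} Assume now (a), with constant $c$ and a small radius $3\epsilon$. Fix a critical direction $(y,v)$ and $\sigma_k\downarrow0$. By Remark \ref{zone}, it is enough to treat $\|v\|_2=1$. We also allow $v=0$, in order to show that $\Lambda^+\neq\emptyset$.

We first show that trial sequences exist for every $\delta$. Let $B$ be a set on which $v$ and $R$ are bounded and the positive values of the $\bar g_j$ stay away from zero. Take it so large that
\begin{equation}\label{large}
\|1_{B^c}(v-Ry)\|_2\le\delta.
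\end{equation}
On $B$, let $w_k$ be a point of $S(t,\sigma_ky)$ nearest to $\sigma_kv$. By (H2), $w_k=\sigma_kv+O(\sigma_k^2)$ uniformly on $B$. Off $B$, put $w_k=w^\circ(t,\sigma_ky)$. By Lemma \ref{bounds}(i), $w_k/\sigma_k\rightharpoonup Ry+1_B(v-Ry)$ and
\[
\int_0^TF(t,\sigma_ky,w_k)\,dt=\sigma_k\cA(1_B(v-Ry))+O(\sigma_k^2).
\]
Lemma \ref{dense}(i) shows that $\pi_k$ is bounded, as required.

\step{4} We obtain a multiplier by separation. Fix a free ultrafilter on the positive integers. For each trial sequence, let $(\pi,\nu)$ be the limit of $(\pi_k,\nu_k)$ along it. By (a) and Lemma \ref{repair},
\[
(1-\delta)\max_i(\pi+u+\Psi)_i\ge c\nu-C\delta(1+\nu)\quad\mbox{for all }u\in X.
\]
Fix $\delta\le1/8$ with $C\delta\le c/16$. Then none of the vectors
\[
\pi+u+\Psi-(c\nu/2-c/8)\mathbf 1
\]
lies in the open negative orthant.

These vectors form a convex set. Indeed, given two trial sequences and two constant weights, apply Proposition \ref{Lyap} for each $k$ to the functions $F(t,\sigma_ky,w_k)$, $|w_k|^2$ and $1_Uw_k$. Here $U$ runs over the $k$ equal subintervals of $[0,T]$. Pasting the two sequences along the resulting partitions averages $\pi_k$, $\nu_k$ and the weak limits. So it gives another trial sequence.

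Separation yields $\lambda\ge0$ with $\sum\lambda_i=1$ that is nonnegative on this set. Since $X$ is a subspace, $\lambda\perp X$. Therefore every trial sequence satisfies
\begin{equation}\label{sep}
\lambda'\pi_k=\sigma_k^{-2}\int_0^TF^\lambda(t,\sigma_ky,w_k)\,dt,\qquad\lambda'(\pi+\Psi)-\frac c2\nu\ge-\frac c8.
\end{equation}

\step{5} We claim that $\lambda$ satisfies (\ref{Hgrowth}) with constant $c/2$ and radius $\epsilon/2$. Otherwise there are $\eta>0$, a set $B_1$ of positive measure and a measurable $\hat w(t)\in S(t,0)$ with
\[
|\hat w|\le\epsilon/2,\qquad F^\lambda(t,0,\hat w)-\tfrac c2|\hat w|^2\le-\eta\quad\mbox{on }B_1.
\]
Enlarging the set $B$ of Step 3 and shrinking $B_1$, we may suppose that $B_1\subset B$. Fix $N>0$. On a subset of $B_1$ of measure $N\sigma_k^2$, replace the function $w_k$ of Step 3 by a point of $S(t,\sigma_ky)$ nearest to $\hat w$. The new value is $\hat w+O(\sigma_k)$, and the old one was $O(\sigma_k)$. The result is a trial sequence with the same weak limit, for which $\lambda'\pi-c\nu/2$ is smaller by at least $N\eta$. For large $N$ this contradicts (\ref{sep}). Hence $\lambda\in\Lambda^+$, which is therefore nonempty.

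From now on $\|v\|_2=1$. Replace $\lambda$ by $(1-\theta)\lambda+\theta\lambda^\circ$, with $\lambda^\circ$ in the relative interior of $\Lambda$ and $\theta>0$ small. Note that $\lambda^\circ\perp X$. By Lemma \ref{mult}, the new $\lambda$ is still in $\Lambda^+$ and satisfies $\lambda'(\pi+\Psi)\ge c\nu/3-c/7$ for all trial sequences. It lies in the relative interior of $\Lambda$. Since $\nu\ge(1-\delta)^2>3/4$,
\begin{equation}\label{tenth}
\lambda'(\pi+\Psi)\ge c/10\quad\mbox{for every trial sequence.}
\end{equation}

\step{6} We construct a trial sequence that nearly realizes the left side of (\ref{cond}). The function $Q^\lambda(t,y(t),\cdot)$ is lower semicontinuous and, by (\ref{Qcoer}), superlinear. Its convex envelope is therefore closed and is attained by convex combinations of $n+1$ points \cite[Corollary 3.47]{RW}. So there are measurable weights $\alpha_l$ and points $v^l$, with $Q^\lambda(t,y,v^l)$ finite, such that
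\[
v=\sum_{l=0}^n\alpha_lv^l,\qquad\hat Q^\lambda(t,y,v)=\sum_{l=0}^n\alpha_lQ^\lambda(t,y,v^l).
\]
Lemma \ref{point}(ii) gives $w_k^l(t)\in S(t,\sigma_ky(t))$ such that, pointwise,
\[
\sigma_k^{-2}(w_k^l-\sigma_kv^l)\to\zeta^l,\qquad\sigma_k^{-2}F^\lambda(t,\sigma_ky,w_k^l)\to Q^\lambda(t,y,v^l).
\]

Let $\eta>0$. By Egorov's theorem, choose $B$ on which these limits are uniform and $R,v^l,\zeta^l$ are bounded. We can also require (\ref{large}), that $B\cap E_k=\emptyset$ for large $k$, and that $\int_{B^c}(\rho^2+|\hat Q^\lambda(t,y,v)|)\,dt\le\eta$. Proposition \ref{Lyap} gives partitions $(B_k^l)_l$ of $B$ for which $v_k=\sum_l1_{B_k^l}v^l$ satisfies
\[
\int_{B\cap U}v_k=\int_{B\cap U}v,\quad\int_BAv_k=\int_BAv,\quad\int_BQ^\lambda(t,y,v_k)=\int_B\hat Q^\lambda(t,y,v),
\]
with $U$ as in Step 4.

Put $w_k=w_k^l$ on $B_k^l$, and $w_k=w^\circ(t,\sigma_ky)$ off $B\cup E_k$. On $E_k$, take a minimizer for $W^\lambda(t,\sigma_ky)$ if $\cC$ is closed, and take $w^\circ(t,\sigma_ky)$ if it is not. In the second case $\int\beta\,dt=o(\sigma^2)$ by (H4), so both $\sigma_k^{-2}\int_{E_k}|F(t,\sigma_ky,w_k)|\,dt$ and $\Sigma^\lambda_{\sigma_k}(y)$ tend to $0$.

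In both cases Lemma \ref{bounds} gives $\|w_k\|_\infty\le\epsilon$ for large $k$, and $\|w_k\|_2=O(\sigma_k)$. It follows that $w_k/\sigma_k\rightharpoonup Ry+1_B(v-Ry)$. With $F$ evaluated at $(t,\sigma_ky,w_k)$, we also have
\begin{align}
\sigma_k^{-2}\int_0^TF^\lambda\,dt&\le\int_0^T\hat Q^\lambda(t,y,v)\,dt+\Sigma_{\sigma_k}^\lambda(y)+C\eta+o(1),\label{upper}\\
\int_0^TF\,dt&=\sigma_k\cA(1_B(v-Ry))+\int_{E_k}F\,dt+O(\sigma_k^2),\nonumber
\end{align}
where $C$ does not depend on $\eta$.

To see that $(w_k)$ is a trial sequence, it remains to prove $\Pi\int_{E_k}F\,dt=O(\sigma_k^2)$ when $\cC$ is closed. The dual cone of $\cC$ is generated by $\Lambda$, so in this case $X^\perp=\operatorname{span}\Lambda$. Let $\lambda^1\in\Lambda$. Since $\lambda$ is a relative interior point, $\lambda=\theta\lambda^1+(1-\theta)\lambda^2$ with $\lambda^2\in\Lambda$ and $0<\theta<1$. By Lemma \ref{mult}, the integrals of $F^{\lambda^1}$ and $F^{\lambda^2}$ over $E_k$ are at least $-C\sigma_k^2$. Their convex combination is $\sigma_k^2\Sigma^\lambda_{\sigma_k}(y)=O(\sigma_k^2)$. So each of them is $O(\sigma_k^2)$, as needed.

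Now (\ref{tenth}) and (\ref{upper}) show that the left side of (\ref{cond}) is at least $c/10-C\eta$. Letting $\eta\downarrow0$ proves (b).
\end{proof}

\begin{remark}\label{nec}
If $\bar z$ is only a local solution, then (a) holds after adding $c|z-\bar z(t)|^2$ to every $\phi_i$. This does not affect the hypotheses. So (b) for the modified problem, for every $c>0$, is necessary for local optimality, while (b) for $c=0$ is sufficient.
\end{remark}

\section{No-gap conditions for problems with isolated rank drops}

We now express the hypotheses through the matrix in (\ref{FR}). Let $\ell(t)$ be the least eigenvalue of $\Gamma(t)=\Upsilon(t)\Upsilon'(t)$. Since $\Gamma$ is bounded, $\ell\ge c\det\Gamma$ for some $c>0$. So each lower bound on $\ell$ below follows from the same bound on the determinant.

Suppose that $\ell>0$ a.e., and put $Y=\Gamma^{-1}\nabla_x\bar G$ and $R=-\nabla_z\bar G'Y$. We have $\Gamma=\nabla_z\bar G\nabla_z\bar G'+4\operatorname{diag}\{0,\bar g\}$. Hence $b_j=0$ for $j\in I$ and $b_j=4\bar g_jY_j$ for $j\in J$, where $Y_j'$ is the $j$th row of $Y$. Also
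\[
R'R+4\sum_{j\in J}\bar g_jY_jY_j'=Y'\Gamma Y=\nabla_x\bar G'\,\Gamma^{-1}\nabla_x\bar G.
\]
It follows that
\begin{equation}\label{Rb}
|R|^2\le C/\ell,\qquad|b_j|^2\le C\bar g_j/\ell,\qquad|b_j|\le C\bar g_j/\ell.
\end{equation}

\begin{proposition}\label{L1}
Assume (H1), (H2) and $1/\ell\in L_1$. Then quadratic growth holds if and only if $\Lambda^+\ne\emptyset$ and every critical direction $(y,v)\ne0$ admits $\lambda\in\Lambda^+$ with $\cQ^\lambda(y,v)>0$.
\end{proposition}

\begin{proof}
By (\ref{Rb}), $R\in L_2$ and $\beta(t,\sigma)\le C\sigma^2/\ell(t)$, and $\beta(t,\sigma)=0$ when $C\sigma\le\ell(t)$. Dominated convergence gives $\int\beta\,dt=o(\sigma^2)$. Apply Theorem \ref{main} and Remark \ref{zone}.
\end{proof}

This contains the full rank case. A transversal change of bottleneck lies just outside it, because the determinant then has a simple zero. It is covered by the next hypothesis.
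\begin{itemize}
\item[(H5)] The kernel $K$ is Lipschitz, and $\ell(t)\ge c\dist(t,\cT)$ for some $c>0$ and some finite nonempty set $\cT\subset[0,T]$. At each $\tau\in\cT$, the first and second derivatives of $f,\phi_i,G$ in $(x,z)$, taken along $(\bar x,\bar z)$, have one-sided limits. The first derivatives differ from these limits by $O(|t-\tau|)$. There are vectors $\gamma^\pm$ with
\[
\bar G(\tau\pm s)=\bar G(\tau\pm)+s\gamma^\pm+o(s)\quad\mbox{as }s\downarrow0.
\]
\end{itemize}
At $0$ and $T$ only one side is considered. Several constraints may switch at once, and $\bar z$ may jump.

\begin{lemma}\label{simple}
Assume (H1), (H2) and (H5). Then $R$ is bounded, $\beta(t,\sigma)=0$ for $\dist(t,\cT)\ge C\sigma$, and (H3) holds. For $\lambda\in\Lambda$, the set $M^\lambda(t)$ consists of one point $\mu(t)$, which has one-sided limits $\mu^\pm$ at each $\tau\in\cT$.
\end{lemma}

\begin{proof}
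We consider $t=\tau+s$; the other side is the same. Write $\Gamma(t)=\Gamma_0+O(s)$ and $\nabla_z\bar G(t)=G_0+O(s)$. Since $|Y|\le C/s$, the matrix $\Gamma_0Y=\nabla_x\bar G-(\Gamma-\Gamma_0)Y$ is bounded. As $\ker\Gamma_0\subset\ker G_0'$, the matrix $G_0'Y$ is bounded too. Hence $R$ and the $b_j$ are bounded. Thus $\beta\le C\sigma$, and by (\ref{Rb}) $\beta$ vanishes unless $\ell(t)<C\sigma$. This proves (H3).

The multiplier is unique because $\ell>0$. For small $s$ it is supported on the indices with $\bar G_j(\tau+)=\gamma_j^+=0$. The corresponding rows of $G_0$ are linearly independent. Otherwise a unit vector $u$ supported on these indices would give $u'\Gamma(t)u=o(s)$, contrary to (H5). Hence $\mu(t)$ converges.
\end{proof}

Fix $\lambda\in\Lambda^+$, $\tau\in\cT$ and a side $\pm$. Form $M^\lambda(\tau\pm)$ and $Z(\tau\pm)$ from the one-sided limits of the data. They involve all constraints with $\bar g_j(\tau\pm)=0$, so $M^\lambda(\tau\pm)$ is in general larger than $\{\mu^\pm\}$. Put $Z^\pm=\{\omega\in Z(\tau\pm)\mid\lambda'A(\tau\pm)\omega=0\}$. For $s>0$ and $\eta\in\R^d$ define
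\begin{equation}\label{cell}
V_\tau^\pm(s,\eta)=\inf_{\omega\in Z^\pm}\ \max_{\mu\in M^\lambda(\tau\pm)}\Big\{(\mu^\pm-\mu)'\nabla_x\bar G\,\eta-s\mu'\gamma^\pm+\tfrac12L_\mu[\omega]^2\Big\},
\end{equation}
where $L_\mu=\nabla_{zz}^2\bar H^\lambda-\sum\mu_j\nabla^2_{zz}\bar G_j$ and all data are taken at $\tau\pm$. If every $L_\mu$ is nonnegative on $Z^\pm$, then $\omega=0$ is optimal and (\ref{cell}) is a linear program.

\begin{theorem}\label{explicit}
Assume (H1), (H2) and (H5). For $\lambda\in\Lambda^+$ and continuous $y$,
\[
\lim_{\sigma\downarrow0}\Sigma_\sigma^\lambda(y)=\Sigma^\lambda(y):=\sum_{\tau\in\cT}\sum_\pm\int_0^\infty V_\tau^\pm(s,y(\tau))\,ds,
\]
and the integrands are bounded and vanish for large $s$. Suppose also that $\cC$ is closed, as it is for $r=0$. Then quadratic growth holds if and only if $\Lambda^+\neq\emptyset$ and every critical direction $(y,v)\neq0$ admits $\lambda\in\Lambda^+$ with
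\[
\cQ^\lambda(y,v)+\Sigma^\lambda(y)>0.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{main} and Lemma \ref{simple}, only the limit has to be established. Let $\sigma$ run through a sequence decreasing to $0$.

\step{1} By Remark \ref{zone} and Lemma \ref{simple}, we may replace $E_\sigma$ by $\{t\mid\dist(t,\cT)<N\sigma\}$ for a large $N$. We have $W^\lambda(t,\sigma y)=O(\sigma)$ on this set and $W^\lambda(t,\sigma y)=O(\sigma^2)$ off it. Substitute $t=\tau\pm\sigma s$. By bounded convergence, it is enough to prove that
\[
\sigma^{-1}W^\lambda(t,\sigma y(t))\to V_\tau^\pm(s,y(\tau))\quad\mbox{for a.e. }s>0.
\]
We treat the sign $+$ and put $\eta=y(\tau)$.

Since $q^\lambda$ is bounded and $K$ is Lipschitz, $p^\lambda$ is Lipschitz. By Lemma \ref{mult}, $\nabla_\xi F^\lambda(t,0)=\nabla_x\bar G(t)'\mu(t)$. So for $w=O(\sqrt\sigma)$, with barred data taken at $\tau+$,
\begin{align}
F^\lambda(t,\sigma y(t),w)&=\sigma(\mu^+)'\nabla_x\bar G\,\eta+(\nabla_z\bar H^\lambda)'w+\tfrac12\nabla_{zz}^2\bar H^\lambda[w]^2+o(\sigma),\label{e1}\\
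G_j(t,\sigma y(t),w)&=\bar G_j+\sigma(s\gamma_j^++\nabla_x\bar G_j'\eta)\nonumber\\
&\qquad+\nabla_z\bar G_j'w+\tfrac12\nabla_{zz}^2\bar G_j[w]^2+o(\sigma).\label{e2}
\end{align}

\step{2} Let $w$ be a minimizer for $W^\lambda(t,\sigma y(t))$. By Lemma \ref{bounds}(iii), $w/\sqrt\sigma$ is bounded. Pass to a subsequence that realizes the lower limit of $W^\lambda/\sigma$ and along which $w/\sqrt\sigma\to\omega$. Dividing (\ref{e1}) and (\ref{e2}) by $\sqrt\sigma$ shows that $\omega\in Z^+$. For $\mu\in M^\lambda(\tau+)$ we have $F^\lambda\ge F^\lambda-\mu'G$. After division by $\sigma$, the right side tends to the expression in braces in (\ref{cell}). Thus $\liminf W^\lambda/\sigma\ge V_\tau^+(s,\eta)$.

\step{3} Conversely, fix $\omega\in Z^+$. Consider the linear program of minimizing
\[
(\mu^+)'\nabla_x\bar G\,\eta+(\nabla_z\bar H^\lambda)'\zeta+\tfrac12\nabla_{zz}^2\bar H^\lambda[\omega]^2
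\]
over those $\zeta$ for which
\[
s\gamma_j^++\nabla_x\bar G_j'\eta+\nabla_z\bar G_j'\zeta+\tfrac12\nabla_{zz}^2\bar G_j[\omega]^2\ \begin{cases}=0,&j\in I,\\ \ge0,&j\in J,\ \bar g_j=\nabla_z\bar g_j'\omega=0.\end{cases}
\]
The residual at $(\sigma y(t),\sqrt\sigma\,\omega)$ is $O(\sigma)$. So (H2) and (\ref{e2}) show, as in Lemma \ref{point}, that the program is feasible. Its dual is the maximization in (\ref{cell}), for which $\mu^+$ is feasible. For an optimal $\zeta$, the residual at $(\sigma y(t),\sqrt\sigma\,\omega+\sigma\zeta)$ is $o(\sigma)$. By (H2) and (\ref{e1}), $\limsup W^\lambda/\sigma$ is at most the value of the program. Taking the infimum over $\omega$ completes the proof.
\end{proof}

\begin{corollary}\label{rankone}
In Theorem \ref{explicit}, let $\tau\in\cT\cap(0,T)$, and let $G$ be of class $C^1$ in $(x,z,t)$. Suppose that, at $\tau$, the derivatives listed in (H5) are continuous, $\bar x$ is differentiable, and $\bar z$ is continuous with one-sided derivatives. Suppose also that $M^\lambda(\tau\pm)$ is the segment joining $\mu^-$ and $\mu^+$, and that $[\mu]=\mu^+-\mu^-\ne0$. Then the contribution of $\tau$ to $\Sigma^\lambda(y)$ is
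\[
\frac{\big([\mu]'\nabla_x\bar G(\tau)y(\tau)\big)^2}{2\kappa},\qquad\kappa=-[\mu]'\big(\partial_t\bar G(\tau)+\nabla_x\bar G(\tau)\dot{\bar x}(\tau)\big)>0,
\]
where $\partial_t\bar G$ is the partial derivative of $G$ in $t$ along $(\bar x,\bar z)$.
\end{corollary}

\begin{proof}
We have $\pm\gamma^\pm=\partial_t\bar G+\nabla_x\bar G\dot{\bar x}+\nabla_z\bar G\dot{\bar z}(\tau\pm)$, together with $(\mu^\pm)'\gamma^\pm=0$ and $[\mu]'\nabla_z\bar G=0$. Hence $(\mu^-)'\gamma^+=(\mu^+)'\gamma^-=\kappa\ge0$. If $\kappa=0$, then $\mu^-$ is supported on the independent rows found in the proof of Lemma \ref{simple}, which forces $\mu^-=\mu^+$. So $\kappa>0$.

Since $W^\lambda(t,0)=0$, we have $V_\tau^\pm(s,0)=0$ for a.e.\ $s$. Letting $s\to\infty$ in (\ref{cell}) shows that $L_{\mu^+}$ and $L_{\mu^-}$ are nonnegative on $Z^+=Z^-$. Thus $\omega=0$ is optimal, and $V_\tau^\pm(s,\eta)=(\pm[\mu]'\nabla_x\bar G\,\eta-s\kappa)_+$. Integration in $s$ gives the formula.
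\end{proof}

We close with two examples. In both, $r=0$, the uniform Mangasarian--Fromovitz condition holds, the multiplier is unique, and $\det\Gamma(t)$ is a positive multiple of $|t-1|$. They show that neither implication of Proposition \ref{L1} survives if $1/\ell$ is only assumed to lie in $L_\theta$ for all $\theta<1$.

\begin{example}[The classical necessary condition fails]
For $\alpha\in\R$ consider
\[
\begin{array}{ll}
\mbox{minimize}&\displaystyle\int_0^2\Big[-z_1+\tfrac12z_2^2+\min\{1,2-t\}\,z_2\Big]dt-\frac\alpha2x(2)^2\\[2mm]
\mbox{subject to}&x(t)=\displaystyle\int_0^tz_2\,ds,\qquad t-1-z_1\ge0,\qquad1-t+x-z_1\ge0,
\end{array}
\]
at $\bar z(t)=(-|t-1|,0)$. Here $\det\Gamma=8|t-1|$ and $p(t)=-\min\{1,2-t\}$. The multiplier is $(1,0)$ for $t<1$ and $(0,1)$ for $t>1$. We have $F(t,0,w)=-w_1+w_2^2/2$, with $w_1\le0$ on $S(t,0)$, so (\ref{Hgrowth}) holds. The critical directions are given by $y(t)=\int_0^tv_2\,ds$ and $v_1=1_{(1,2]}y$. Corollary \ref{rankone} applies with $\kappa=2$, so
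\[
\cQ(y,v)+\Sigma(y)=\frac12\int_0^2v_2^2\,dt-\frac\alpha2y(2)^2+\frac14y(1)^2.
\]
If $y(2)=1$ and $y(1)=m$, the least value of the first and third terms together is $m^2/2+(1-m)^2/2+m^2/4$. Its minimum is $3/10$, at $m=2/5$. Therefore quadratic growth holds exactly when $\alpha<3/5$. By Remark \ref{nec}, $\bar z$ is not a local solution when $\alpha>3/5$.

For $v_2\equiv1$, the Hessian term is $1-2\alpha$. So for $1/2<\alpha<3/5$ we have a strict local solution at which the Hessian of the Lagrangian is negative on a bounded direction annihilating all active constraint gradients. On the other hand, critical directions that are tangent in $L_\infty$ have $y(1)=0$, and testing them gives only $\alpha\le1$. The Hessian alone thus leaves the range $1/2\le\alpha\le1$ undecided.
\end{example}

\begin{example}[The classical sufficient condition fails]
Write $s=|t-1|$ and consider
\[
\begin{array}{ll}
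\mbox{minimize}&\displaystyle\int_0^2\Big[\sqrt s\,z_1-z_1^2+z_2+\tfrac1{14}z_3^2\Big]dt\\[2mm]
\mbox{subject to}&\dot x=z_3,\quad x(0)=0,\\
&z_1\ge0,\quad z_2\ge0,\quad z_2-2z_1^2+s/2+x\ge0,
\end{array}
\]
at $\bar z=0$. Here $\det\Gamma=2s$, hypotheses (H1)--(H4) hold with $R=0$, and $p=0$.

For $w\in S(t,0)$ put $u=\sqrt s\,w_1-w_1^2+w_2$. Then $u\ge w_1^2$: use $w_2\ge0$ if $w_1\le\sqrt s/2$, and the third constraint otherwise. Also $u\ge w_2-w_1^2$. Thus $3u\ge w_1^2+w_2$, and (\ref{Hgrowth}) holds. Critical directions have $v_1=v_2=0$, so the Hessian term equals $\|v\|_2^2/14$ and is coercive on the critical cone.

Nevertheless, $\bar z$ is not a local solution. For small $\sigma>0$ take
\[
z_1=\sqrt{\sigma/2}\;1_{\{s\le\sigma/2\}},\qquad z_2=0,\qquad z_3=2\sigma\,1_{[0,1/2]}.
\]
This control is feasible and tends to $0$ uniformly. Its cost is $\sigma^2/7-\sigma^2/6<0$. The negative part is accounted for by the switching term of Theorem \ref{main}.
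\end{example}

\end{document}
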